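# The Price of the Boundary Penalty in the Deep Ritz Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the Deep Ritz Method with boundary penalty converges at the approximation rate of deep ReLU networks. For right-hand sides in $H^r$ on $C^{\kappa-1,1}$ domains in $\mathbb R^d$, this happens if and only if $2\kappa/(d-1)\ge 3(r+1)/d$. Below this threshold, the energy minimizers lose a power of the network size for every penalization strength, because they spend their capacity on the shape of the boundary. For networks with finite precision weights, we find the exact order of the interior $H^1$ error as a function of size and penalty. Finally, we show that extrapolation in the penalty removes the loss. All rates hold up to logarithms, in the worst case over the data, and on average over the network sizes in a dyadic range.

## 1 Introduction

The Deep Ritz Method [6] solves an elliptic equation by minimizing its energy over a class of neural networks. It needs no mesh, and a single type of ansatz function approximates solutions of any smoothness at a high rate. For natural boundary conditions, the energy minimizers inherit this rate by Céa's Lemma.

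Dirichlet conditions are usually imposed by a penalty on the boundary values. A weak penalty leaves a bias, and a strong one magnifies the approximation error on the boundary. The known estimates balance these effects and arrive at a rate below the approximation rate. They are upper bounds, however, and do not tell us whether the minimizers really converge more slowly. This is the question we answer.

### 1.1 Main Contribution and Related Work

We consider
$$-\operatorname{div}(A\nabla u^*)=f\ \text{ in }\Omega\subset\mathbb R^d,\qquad u^*=0\ \text{ on }\Gamma=\partial\Omega, \tag{1}$$
and minimize
$$E_\lambda(v)=\frac12\int_\Omega A\nabla v\cdot\nabla v\,dx+\frac\lambda2\int_\Gamma v^2\,ds-\int_\Omega fv\,dx$$
over all ReLU networks of a given size. Let $f\in H^r(\Omega)$, let $\Gamma$ be of class $C^{\kappa-1,1}$ with $\kappa\ge r+2$, and put
$$\alpha=\frac{r+1}{d},\qquad \beta=\frac{\kappa}{d-1}>\alpha .$$
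Networks that can store $M$ bits approximate $u^*$ in $H^1(\Omega)$ to order $M^{-\alpha}$. We prove the following.

1. **A sharp threshold** (Theorem 12). The penalty method attains the rate $\alpha$ if and only if $2\beta\ge3\alpha$. This holds for sparse networks with finite precision or real weights, and for fully connected networks. For $\kappa=r+2$, the condition reads $(d-3)(r-1)\le6$.

2. **The exact interior error** (Theorem 11). With $N$ finite precision weights, the interior $H^1$ error has the order
$$\lambda^{-1}+N^{-\alpha}+\Big(\min\{\lambda,N^\beta\}\,N^{-2\beta-1}\Big)^{\frac{\alpha}{2\alpha+1}} .$$
The best penalty gives the rate $\min\{\alpha,\ \alpha(2\beta+1)/(3\alpha+1)\}$.

3. **A remedy** (Theorem 13). A fixed linear combination of $r+1$ minimizers with small penalties always attains the rate $\alpha$.

The second formula has a simple heuristic reading. For moderate $\lambda$, one more weight spent on the boundary lowers the energy by about $\lambda N^{-2\beta-1}$. The $m$-th weight spent on the interior lowers it by about $m^{-2\alpha-1}$. A minimizer equates the two, which can leave only $m\ll N$ weights for the interior.

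The weights of a deep network have no such separate roles, so the proof proceeds differently. We show that whatever a network knows about the interior can be converted, by a small modification, into knowledge about the boundary of another domain. If minimizers were accurate in the interior, the minimal energy would then decrease impossibly fast with the network size.

The closest work is that of Müller and Zeinhofer [13]. For $\kappa=r+2$ they obtain every rate below $(2r+3)/(4d)$, and they point out that their bound can decay more slowly than the approximation error. Further upper bounds appear in [5, 9, 19], and for Barron boundary data in [18]. Other ways to impose the boundary condition are studied in [11, 21]. For finite elements, the original estimate of Babuška [1] also has a defect, but it disappears under a finer analysis in the cases treated in [2, 16]. We know of no earlier proof that the defect is real for deep networks.

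Several of our tools are classical. The identity (3) goes back to [1], and extrapolation in the penalty is due to King [10]. The interior estimate follows the plan of Nitsche and Schatz [14]. In place of Galerkin orthogonality it uses energy decrements, as in the analysis of greedy algorithms [4].

## 2 Preliminaries

### 2.1 The problem class and the penalized energy

Fix integers $d\ge2$, $r\ge0$, $\kappa\ge r+2$, and a number $R$ that is large in terms of them. Write $x=(y,x_d)$. The class $\mathcal P$ consists of all triples $(\Omega,A,f)$ with the following properties.

- The domain $\Omega$ lies in the ball $B_R$. In a suitably rotated cube of side $1/R$ around each boundary point, it has the form $\{x_d>\varphi(y)\}$ with $\|\varphi\|_{W^{\kappa,\infty}}\le R$.
- The matrix $A$ is symmetric, $A\ge R^{-1}$ and $\|A\|_{W^{r+1,\infty}}\le R$.
- We have $\|f\|_{H^r(\Omega)}\le R$.

The integer $N$ is always large. Unless we say otherwise, $1\le\lambda\le N^Q$ for an arbitrarily large fixed $Q$. The symbols $\lesssim,\gtrsim,\sim$ hide constants independent of $N$, $\lambda$ and the problem. The symbols $\lessapprox,\gtrapprox,\approx$ also hide powers of $\log N$. An error is *negligible* if the construction can make it smaller than any prescribed power of $1/N$.

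Let $a(u,v)=\int_\Omega A\nabla u\cdot\nabla v$ and $a_\lambda(u,v)=a(u,v)+\lambda\int_\Gamma uv$. Let $\|\cdot\|_\Gamma$ be the norm of $L^2(\Gamma)$, and let $\partial_Au=\nu\cdot A\nabla u$, where $\nu$ is the outer normal. Uniformly in $\mathcal P$ we have the regularity, Friedrichs and trace estimates [7]
$$\|u^*\|_{H^{r+2}}\lesssim\|f\|_{H^r},\qquad \|v\|_{H^1}\lesssim\|v\|_{a_1},\qquad \|v\|_\Gamma^2\lesssim\|v\|_{L^2}\|v\|_{H^1}. \tag{2}$$
Integration by parts shows that $2E_\lambda(v)$ differs by a constant from
$$J(v)=a(v-u^*,v-u^*)+\lambda\|v+\lambda^{-1}\partial_Au^*\|_\Gamma^2 . \tag{3}$$

We extend Sobolev functions to $\mathbb R^d$ when needed. For $K$ a power of two, $\Pi_K$ denotes a local quasi-interpolant onto tensor product splines of degree $\kappa+1$ and mesh size $1/K$. It satisfies [15]
$$\|u-\Pi_Ku\|_{W^{i,s}}\lesssim K^{i-j}\|u\|_{W^{j,s}},\qquad 0\le i\le j\le\kappa,\quad s\in\{2,\infty\}. \tag{4}$$

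### 2.2 Preliminaries from neural network theory

A network is a directed acyclic graph in which each neuron applies the ReLU or the identity to an affine combination of its inputs. We treat three families $(V_n)$ of network functions, labelled by an exponent $p$.

- **Finite precision, $p=1$.** There are at most $n$ nonzero weights and biases, taken from a fixed finite set containing $\pm\frac12$ and $\pm1$. Any standard floating point format is an example.
- **Real weights, $p=2$.** There are at most $n$ nonzero weights and biases, which are arbitrary real numbers.
- **Fully connected, $p=4$.** The network is layered, with width and depth at most $n$ and arbitrary real weights.

We set $M=N^p$ and $q=\min\{p,2\}$. For each problem, we fix any $u_{n,\lambda}\in V_n$ with $E_\lambda(u_{n,\lambda})\le\inf_{V_n}E_\lambda+e^{-n}$. Exact minimizers are allowed whenever they exist. We study
$$\mathcal E(N,\lambda)^2=\sup_{\mathcal P}\ \frac1N\sum_{n=N}^{2N-1}\|u_{n,\lambda}-u^*\|_{H^1(\Omega)}^2 .$$
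The interior error $\mathcal E_{\rm int}\le\mathcal E$ is defined in the same way, with the norm taken over $\Omega'=\{x\in\Omega:\operatorname{dist}(x,\Gamma)>1/R\}$.

We need three facts about networks. Appendix A derives them from known constructions.

**Lemma 1 (Capacity).** *Let $P\sim M\log^3N$, fix $x_j\in\mathbb R^d$ and $t_j\in\mathbb R$ for $j\le P$, and let $\xi\in\{0,1\}^P$ be uniformly distributed. With probability at least $1/2$, every $v\in V_{5N}$ satisfies $\mathbf 1[v(x_j)>t_j]\ne\xi_j$ for at least $P/4$ indices.*

A *table* with $T$ entries maps $\{0,\dots,T-1\}$ to numbers with $O(\log N)$ binary digits. For $p=1$, we allow $N^{O(1)}$ arguments and count only the nonzero entries. A *circuit with memory $T$* is a network assembled from

- $\lessapprox1$ neurons with weights and biases in $\{0,\pm\frac12,\pm1\}$;
- $\lessapprox1$ tables with $O(T)$ entries;
- if so stated, **one** copy of a given network $v$, whose output may be used several times.

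**Lemma 2 (Size of circuits).** *If $v\in V_n$ with $n\ge N/2$, then a circuit with memory $T$ and one copy of $v$ belongs to $V_{n+k}$, where*
$$k=k(T)\lessapprox1+N(T/M)^{1/q}. \tag{5}$$
*In particular, for some $m_0\approx M$ with $m_0\le M$, circuits with memory $m_0$ and no copy of $v$ belong to $V_N$.*

All cutoff and bump functions below are built from $C^\kappa$ splines. We write $[t]_c=\max\{-c,\min\{c,t\}\}$ and $S(t)=\min\{1,(3t-1)_+\}$. Circuits compute both exactly when $c=N^{O(1)}$ is a power of two.

**Lemma 3 (Emulation).** *Circuits approximate the following functions on bounded sets with negligible error in $W^{1,\infty}$, provided all coefficients and inverse mesh sizes are at most $N^{O(1)}$.*

1. *Sums $\sum_jc_j\theta(x/h-j)$, where $h$ is a power of two, $\theta$ is a fixed bump supported in $[\frac1{32},\frac{31}{32}]$ in each variable, and $j\mapsto c_j$ is computed by a circuit.*
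2. *Splines as in (4) with a box of $O(T)$ coefficients, using memory $T$.*
3. *Functions obtained from these, from affine maps and from fixed univariate $C^2$ splines by a bounded number of sums, products and compositions.*

*The product of such a function with a circuit that is bounded by $N^{O(1)}$ in $L^\infty\cap H^1$ is approximated with negligible error in $H^1$.*

## 3 Error estimates for the boundary penalty method

The cost of resolving the boundary with memory $m$ will be
$$D_\lambda(m)=\min\{\lambda m^{-2\beta},\,m^{-\beta}\}.$$

### 3.1 An energy estimate

We approximate the solution and the boundary on separate grids.

**Proposition 4 (Approximation with small boundary values).** *Let $u\in H^{r+2}(\Omega)\cap H_0^1(\Omega)$ with $\|u\|_{H^{r+2}}\lesssim1$, and let $1\le m\le M$. There is a circuit $w$ with memory $m$ such that*
$$\|u-w\|_{a_\lambda}^2\lesssim m^{-2\alpha}+D_\lambda(m).$$

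*Proof.* Take $K\sim m^{1/d}$, with $K$ at least a large constant, and use a partition of unity. A piece supported away from $\Gamma$ is approximated by its quasi-interpolant. We may therefore assume that $u$ is supported inside one boundary chart.

The function $U(y,t)=u(y,t+\varphi(y))$ is bounded in $H^{r+2}$ and vanishes at $t=0$. Let $B$ be a multiple of a B-spline with $B(0)=1$, and set
$$U_K(y,t)=\Pi_KU(y,t)-\Pi_KU(y,0)\,B(Kt).$$
By (4) and the trace inequality, $\|\Pi_KU(\cdot,0)\|_{L^2}\lesssim K^{-r-3/2}$. The inverse inequality for splines then gives
$$U_K(y,0)=0,\qquad\|U-U_K\|_{H^1}\lesssim m^{-\alpha},\qquad\|U_K\|_{H^2}\lesssim1 .$$
Hence $F(y)=\sup_t|\nabla U_K(y,t)|$ is bounded in $L^2$, and $|U_K(y,t)|\le|t|F(y)$.

Let $\tilde\varphi$ be the quasi-interpolant of $\varphi$ with mesh size $\sim m^{-1/(d-1)}$. Then $\|\varphi-\tilde\varphi\|_{L^\infty}\le\eta$ for some $\eta\sim m^{-\beta}$, and $\|\varphi-\tilde\varphi\|_{W^{1,\infty}}\lesssim m^{-\alpha}$. Put $w_1=U_K(y,x_d-\tilde\varphi(y))$. Integrating along vertical segments, we find
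$$\|u-w_1\|_{H^1}\lesssim\|U-U_K\|_{H^1}+\|\varphi-\tilde\varphi\|_{W^{1,\infty}}\|U_K\|_{H^2}\lesssim m^{-\alpha}.$$
Moreover, $|w_1|\le\eta F$ on $\Gamma$. This gives the bound $m^{-2\alpha}+\lambda m^{-2\beta}$.

For the other bound, fix a cutoff $\vartheta$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. The function $w_2=\vartheta((x_d-\tilde\varphi)/\eta)\,w_1$ vanishes on $\Gamma$. In $\Omega$, the gradient of $w_1-w_2$ is $O(F)$ and is supported where $|x_d-\tilde\varphi|\le2\eta$. Thus $\|u-w_2\|_{a_\lambda}^2\lesssim m^{-2\alpha}+\eta$. Lemma 3 applies to both $w_1$ and $w_2$. ∎

**Corollary 5.** *For every $n\ge N$,*
$$J(u_{n,\lambda})+\|u_{n,\lambda}-u^*\|_{H^1(\Omega)}^2\lessapprox\lambda^{-2}+M^{-2\alpha}+D_\lambda(M). \tag{6}$$

*Proof.* Let $w$ be given by Proposition 4 for $u^*$ and $m=m_0$, and let $K\sim m_0^{1/d}$. The function $\partial_Au^*$ is the trace of some $F$ that is bounded in $H^{r+1}$. By (2) and (4), $\|F-\Pi_KF\|_\Gamma^2\lesssim K^{-2r-1}$. Therefore
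$$J(w-\lambda^{-1}\Pi_KF)\lesssim\|w-u^*\|_{a_\lambda}^2+\lambda^{-2}+\lambda^{-1}K^{-2r-1}.$$
The last term is at most $\lambda^{-2}+K^{-2r-2}$. Lemmas 2 and 3 now give the bound on $J(u_{n,\lambda})$. Finally, $\|v-u^*\|_{H^1}^2\lesssim J(v)+\lambda^{-2}$ for every $v$ by (2). ∎

### 3.2 An interior estimate

Away from the boundary, the minimizers are better than (6) suggests.

**Theorem 6.** *For $p=1$,*
$$\mathcal E_{\rm int}(N,\lambda)\lessapprox\lambda^{-1}+N^{-\alpha}+\big(D_\lambda(N)/N\big)^{\frac{\alpha}{2\alpha+1}}.$$

*Proof.* Fix a problem and $1\le m\le N$, and let $k=k(m)\lessapprox m$. Set
$$\Delta_n=\inf_{V_n}J-\inf_{V_{n+k}}J+m^{-2\alpha}.$$
We claim that $v=u_{n,\lambda}$ and $z=v-u^*$ satisfy
$$\|z\|_{H^1(\Omega')}\lessapprox\lambda^{-1}+\Delta_n^{1/2}. \tag{7}$$
The sum of the $\Delta_n$ telescopes. By (6) and (7), we then have
$$\mathcal E_{\rm int}^2\lessapprox\lambda^{-2}+m^{-2\alpha}+\frac mND_\lambda(N).$$
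The choice $m=\min\{N,(N/D_\lambda(N))^{1/(2\alpha+1)}\}$ proves the theorem. It remains to prove (7).

*Approximate Galerkin orthogonality.* Define
$$\mathcal R(\phi)=a(z,\phi)+\lambda\int_\Gamma(v+\lambda^{-1}\partial_Au^*)\phi .$$
Then $|\mathcal R(\phi)|\le J(v)^{1/2}\|\phi\|_{a_\lambda}$. Suppose that $v-t\phi$ is, up to a negligible error, a circuit with memory $m$ and one copy of $v$. Expanding $J(v-t\phi)$ and using Lemma 2 gives
$$2t\,\mathcal R(\phi)\le\Delta_n+t^2\|\phi\|_{a_\lambda}^2 . \tag{8}$$

*A negative norm.* Let $\|g\|_{H^r}\le1$, let $\phi$ solve (1) with right-hand side $g$, and let $\phi_m$ be its approximation from Proposition 4. Since $\beta>\alpha$, we have $\|\phi-\phi_m\|_{a_\lambda}\lesssim m^{-\alpha/2}$. Integration by parts gives
$$\int_\Omega zg=\mathcal R(\phi_m)+\mathcal R(\phi-\phi_m)-\int_\Gamma z\,\partial_A\phi .$$
The first term is $O(\Delta_n^{1/2})$ by (8) with $t=\pm\Delta_n^{1/2}$. By (6), the second is $\lessapprox(\lambda^{-1}+N^{-\alpha/2})m^{-\alpha/2}$ in absolute value. For the third, we use $\|z\|_\Gamma\lesssim\lambda^{-1}+(J(v)/\lambda)^{1/2}\lessapprox\lambda^{-1}+N^{-\alpha}$. Altogether,
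$$\epsilon_n:=\|z\|_{H^{-r}(\Omega)}+\Delta_n^{1/2}\lessapprox\lambda^{-1}+\Delta_n^{1/2}.$$

*A Caccioppoli inequality.* Comparison with the zero function shows that $\|v\|_{H^1}\lesssim1$. Let $\bar v=[v]_c$, where $c$ is comparable to a large power of $N$. The embedding $H^1\subset L^{2+2/d}$ makes $\|v-\bar v\|_{L^2}$ negligible. Since $\bar v\in V_{n+k}$ and
$$2E_\lambda(\bar v)\le2E_\lambda(v)-a(v-\bar v,v-\bar v)+2\int_\Omega f(v-\bar v),$$
we get $\|v-\bar v\|_{H^1}^2\lesssim\Delta_n$. Let $w$ approximate $u^*$ as in Proposition 4 with penalty $1$. Then $\bar z=\bar v-w$ satisfies $\|z-\bar z\|_{H^1}^2\lesssim\Delta_n$.

Call a ball $B(x,\tau)$ admissible if $B(x,2\tau)\subset\Omega$. We show that such balls satisfy
$$\tau\|\nabla z\|_{L^2(B(x,\tau/2))}\lesssim\|z\|_{L^2(B(x,\tau))}+\Delta_n^{1/2}. \tag{9}$$
This is trivial for $\tau\le m^{-\alpha}$. Otherwise, take a cutoff $\chi$ supported in $B(x,\tau)$ and equal to $1$ on $B(x,\tau/2)$. By Lemma 3, (8) applies to $\phi=\chi^2\bar z$. With norms taken over $B(x,\tau)$, we have
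$$\mathcal R(\phi)\ge c'\|\chi\nabla\bar z\|_{L^2}^2-C\tau^{-2}\|\bar z\|_{L^2}^2-C\Delta_n,\qquad \|\phi\|_{a_\lambda}^2\lesssim\|\chi\nabla\bar z\|_{L^2}^2+\tau^{-2}\|\bar z\|_{L^2}^2 .$$
A small constant $t>0$ in (8) gives (9).

*Absorption.* We conclude as in [17]. For every $\delta>0$, Ehrling's lemma and scaling give
$$\tau^r\|z\|_{L^2(B(x,\tau))}\le\delta\,\tau^{r+1}\|\nabla z\|_{L^2(B(x,\tau))}+C_\delta\|z\|_{H^{-r}(\Omega)}. \tag{10}$$
Let $\Sigma<\infty$ be the supremum of $\tau^{r+1}\|\nabla z\|_{L^2(B(x,\tau))}$ over admissible balls. Each admissible ball is covered by boundedly many balls $B(x_i,\tau/4)$ for which $B(x_i,\tau/2)$ is admissible. Hence (9) and (10) yield $\Sigma\le C\delta\Sigma+C_\delta\epsilon_n$, and so $\Sigma\lesssim\epsilon_n$. Covering $\Omega'$ by balls of radius $1/(2R)$ and using (10) once more proves (7). ∎

## 4 Lower bounds for the boundary penalty method

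### 4.1 A family of random problems

We encode one string of bits in the boundary and another in the right-hand side. Fix a power of two $c_d\le1/(4d)$. A *bump* on a cube is a rescaled copy of a fixed function with values in $[0,1]$. It is supported in the concentric cube of half the side length. It equals $1$ on the concentric cube of a quarter of the side length, which we call the *plateau*.

Divide $[0,c_d]^{d-1}$ into $P\sim M\log^3N$ dyadic cubes of side $h$, with bumps $\psi_j$. Divide $[0,c_d]^d\subset B_{1/2}$ into $m\le P$ dyadic cubes of side $1/K$, with bumps $\Psi_i$. Put
$$\eta=h^\kappa\approx M^{-\beta},\qquad \varepsilon=K^{-r-1}\sim m^{-\alpha},\qquad D=\min\{\lambda\eta^2,\eta\}\approx D_\lambda(M).$$
Note that $\eta/h\lesssim P^{-(r+1)/(d-1)}\lesssim\varepsilon$. For independent uniform strings $\xi\in\{0,1\}^P$ and $\gamma\in\{0,1\}^m$, let
$$b_\xi(y)=\eta\sum_j\xi_j\psi_j(y),\qquad w_\gamma=K^{-r-2}\sum_i\gamma_i\Psi_i .$$
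The problem $(\xi,\gamma)$ is given by
$$\Omega_\xi=\{|x|^2<1+2b_\xi(y)\},\qquad A=\mathrm{Id},\qquad f=d-\Delta w_\gamma .$$
It belongs to $\mathcal P$. We write $\langle\cdot\rangle$ for the expectation, averaged over $N\le n<2N$.

Let $u_0=(1-|x|^2)/2$. Throughout this section, we associate with a network $v$ the function
$$z=v-u_0-\lambda^{-1}.$$
The function $u_0+w_\gamma$ solves the differential equation, and $u_0=-b_\xi$ on $\Gamma_\xi=\partial\Omega_\xi$. As in (3), it follows that $2E_\lambda(v)$ differs by a constant from
$$J^{\xi,\gamma}(v)=\int_{\Omega_\xi}|\nabla(z-w_\gamma)|^2+\lambda\int_{\Gamma_\xi}(z-g_\xi)^2,\qquad g_\xi=b_\xi-\lambda^{-1}(1-x\cdot\nu).$$
On $\Gamma_\xi$ we have $|x|=1+O(\eta)$, and the angle between $x$ and $\nu$ is $O(\eta/h)$. Since $\kappa\ge2$, this gives
$$|g_\xi-b_\xi|\lesssim\eta/\lambda,\qquad g_\xi=0\ \text{ for }y\notin\operatorname{supp}b_\xi. \tag{11}$$

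For all $n\ge N/2$ we have
$$\inf_{V_n}J^{\xi,0}\lesssim D. \tag{12}$$
If $\lambda\eta\le1$, this follows by emulating $u_0+\lambda^{-1}$. If $\lambda\eta\ge1$, use $(\tilde u_0-\eta)_+$, where $\tilde u_0$ emulates $u_0$. This network vanishes on $\Gamma_\xi$ and gives the value $O(\eta+\lambda^{-1})$. In particular, (12) needs no upper bound on $\lambda$.

**Lemma 7.** *We have $\mathcal E_{\rm int}\gtrsim\lambda^{-1}$ and $\mathcal E_{\rm int}\gtrapprox M^{-\alpha}$. The second bound holds for every way of selecting a network from $V_{2N}$.*

*Proof.* For $\xi=\gamma=0$, we have $u^*=u_0$ and $J^{0,0}(v)=\|z\|_{a_\lambda}^2$. The infimum over $V_n$ is negligible, so $u_{n,\lambda}-u^*$ equals $\lambda^{-1}$ up to a negligible error.

For the second bound, take $\xi=0$ and $m\sim P$, so that $u^*=u_0+w_\gamma$. Choose points $x_i$ at the same relative position in the plateaus of the $\Psi_i$, and let $x_i'=x_i+\frac3{8K}e_1$. Then $w_\gamma(x_i)-w_\gamma(x_i')=\gamma_iK^{-r-2}$. Guess that $\gamma_i=1$ if the same difference of $v-u_0$ exceeds $K^{-r-2}/2$.

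By Lemma 1, applied to $v-v(\cdot+\frac3{8K}e_1)$, the expected number of wrong guesses is at least $m/8$. For a wrong guess, the integral of $|\partial_1(v-u^*)|^2$ from $x_i$ to $x_i'$ is $\gtrsim K^{-2r-3}$. Integration over the relative position gives $\mathbb E\|\nabla(v-u^*)\|_{L^2(B_{1/2})}^2\gtrsim\varepsilon^2\approx M^{-2\alpha}$. ∎

Together with Proposition 4 for $\lambda=1$, this shows that $M^{-\alpha}$ is the order of best approximation.

The first bound settles the case of bounded $\lambda$. We therefore assume from now on that $\lambda$ is so large that $|g_\xi-b_\xi|\le\eta/8$.

The function $u^*-u_0-w_\gamma$ is harmonic with boundary values $b_\xi$. By Dirichlet's principle, its gradient has norm $O(\eta/h)$, which is $O(\mathcal E_{\rm int})$ by Lemma 7. For $v=u_{n,\lambda}$, we conclude that
$$\big\langle\|\nabla(z-w_\gamma)\|_{L^2(\Omega_\xi)}^2\big\rangle\lesssim\mathcal E^2,\qquad\big\langle\|\nabla(z-w_\gamma)\|_{L^2(B_{1/2})}^2\big\rangle\lesssim\mathcal E_{\rm int}^2. \tag{13}$$

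Next we show that the networks cannot follow the boundary. With $Z_j=\operatorname{supp}\psi_j\times\mathbb R$, set
$$X_j=\int_{\Gamma_\xi\cap Z_j}\min\{|z-g_\xi|,\eta\}^2,\qquad Y_j=\int_{(\Omega_\xi\setminus B_1)\cap Z_j}|\nabla z|^2 .$$

**Lemma 8.** *For any choice of $v\in V_{2N}$ depending on $(\xi,\gamma)$,*
$$\mathbb E\sum_j\big(\eta^{-2}X_j+\eta^{-1}Y_j\big)\gtrsim1 .$$
*In particular, $\mathbb E\sum_j(\lambda X_j+Y_j)\gtrsim D$.*

*Proof.* Choose points $y_j$ at the same relative position in the plateaus of the $\psi_j$. Let $x_j\in\partial B_1$ and $x_j'\in\Gamma_\xi$ be the points above $y_j$ with $x_d>0$. Guess that $\xi_j=1$ if $z(x_j)>\eta/2$. By Lemma 1, the expected number of wrong guesses is at least $P/8$.

If the guess is wrong and $\xi_j=0$, then $x_j'=x_j$ and $|z-g_\xi|>\eta/2$ there. If it is wrong and $\xi_j=1$, then $z(x_j)\le\eta/2$ and $g_\xi(x_j')\ge7\eta/8$. In this case either $|z-g_\xi|(x_j')\ge\eta/8$, or $z$ changes by at least $\eta/4$ between $x_j$ and $x_j'$. This segment has length $O(\eta)$, so in the latter case the integral of $|\partial_dz|^2$ over it is $\gtrsim\eta$.

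Now integrate over the relative position and use $Ph^{d-1}\sim1$. ∎

In the remaining proofs we follow the function
$$e(n)=\mathbb E\inf_{V_n}J^{\xi,0}.$$
It is nonnegative and nonincreasing. By (12), for $k\le N/2$,
$$\frac1N\sum_{n=N}^{2N-1}\big(e(n-k)-e(n+k)\big)\lesssim\frac kND. \tag{14}$$

### 4.2 Boundary layers

A minimizer that cannot locate the boundary reduces the penalty by flattening near it.

**Proposition 9.** *There is a constant $C_1\ge1$ such that $\mathcal E\gtrsim\eta^{1/2}$ for all $\lambda\in[C_1/\eta,\infty)$. If $p\beta<4$, then $\mathcal E\gtrsim\eta^{3/4}$ for all $\lambda\in[1,\infty)$.*

*Proof.* Take $\gamma=0$ and $v=u_{n,\lambda}$, and let $X=\sum_jX_j$. By Lemma 8,
$$\mathbb EX\ge c\eta^2-\eta\,\mathbb E\|\nabla z\|_{L^2}^2. \tag{15}$$
By (12), $X\lesssim\eta/\lambda$. The first claim follows from (13) and (15).

For the second claim, the first one and Lemma 7 leave only the range $\eta^{-3/4}\le\lambda\le C_1/\eta$. With $\vartheta$ as in Proposition 4, set
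$$\phi=\vartheta(2-u_0/\eta)\,[v-\lambda^{-1}]_\eta .$$
This function is supported in a layer of volume $O(\eta)$, and $|\nabla\phi|\lesssim1+|\nabla z|$. Thus $\|\phi\|_{a_\lambda}^2\lesssim\eta$ by (12). On $\Gamma_\xi$ we have $\phi=[z-b_\xi]_\eta$, so (11) gives
$$(z-g_\xi)\phi\ge\tfrac12\min\{|z-g_\xi|,\eta\}^2-C\eta^2\lambda^{-2}.$$
For $t>0$, it follows that
$$J^{\xi,0}(v-t\phi)\le J^{\xi,0}(v)+\|\nabla z\|_{L^2}^2-t\lambda X+Ct\eta^2/\lambda+Ct^2\eta .$$
Up to a negligible error, $v-t\phi$ lies in $V_{n+k}$ with $k\lessapprox1$. Let $t$ be a small constant multiple of $\lambda\eta$. Taking expectations and using (15), we obtain
$$\lambda^2\eta^3\lesssim e(n)-e(n+k)+\mathbb E\|\nabla z\|_{L^2}^2 .$$
By (13) and (14), $\lambda^2\eta^3\lesssim\lambda\eta^2k/N+\mathcal E^2$. Since $p\beta<4$, we have $k/N=o(\eta^{1/4})=o(\lambda\eta)$. Hence $\mathcal E\gtrsim\lambda\eta^{3/2}\ge\eta^{3/4}$. ∎

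### 4.3 Competition between the boundary and the interior

This is the central estimate. A minimizer does not keep $m$ bits about the interior if $m$ bits about the boundary are worth more energy.

**Proposition 10.** *Assume that $p=1$ or $\lambda\le C_1/\eta$. Assume also that $\mu=m/P$ satisfies $\mu\ge N^{c-1}$ for a fixed $c>0$. There is a constant $c_0>0$ such that $\varepsilon^2\le c_0\mu D$ implies*
$$\mathcal E_{\rm int}\gtrapprox\varepsilon\,\mu^{(q-1)/d}.$$

*Proof.* Split the boundary indices into $P/m$ blocks of $m$ consecutive indices. Let $I$ be a uniformly chosen block, independent of $(\xi,\gamma)$. Let $\xi'$ be the string obtained from $\xi$ by overwriting the block $I$ with $\gamma$. Then $\xi'$ is uniformly distributed.

Let $v=u_{n,\lambda}$ for the problem $(\xi,\gamma)$, and put $\delta_n=\|\nabla(z-w_\gamma)\|_{L^2(B_{1/2})}$. We claim that, for some $k=o(\mu N)$ and $\Lambda\lessapprox\mu^{-2(q-1)/d}$,
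$$J^{\xi,\gamma}(v)\le\inf_{V_{n-k}}J^{\xi,0}+C\varepsilon^2, \tag{16}$$
$$\inf_{V_{n+k}}J^{\xi',0}\le J^{\xi,\gamma}(v)-\sum_{j\in I}(\lambda X_j+Y_j)+C\varepsilon^2+C\Lambda\mu D\,\frac{\delta_n^2}{\varepsilon^2}. \tag{17}$$
The network $v$ does not depend on $I$. By Lemma 8, the sum in (17) therefore has expectation $\gtrsim\mu D$. Combining (16) and (17) gives
$$\mu D\lesssim e(n-k)-e(n+k)+\varepsilon^2+\Lambda\mu D\,\mathbb E\delta_n^2/\varepsilon^2 .$$
Average over $n$. By (14), the difference contributes $o(\mu D)$. The term $\varepsilon^2$ is absorbed if $c_0$ is small. Hence $\langle\delta_n^2\rangle\gtrsim\varepsilon^2/\Lambda$, and (13) gives the assertion. The next three subsections prove (16) and (17). ∎

In these subsections, we replace $u_0+\lambda^{-1}$ in the definition of $z$ by a circuit emulating it. This changes all quantities negligibly, and it makes $z$ a circuit with one copy of $v$.

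#### 4.3.1 Removing a block

Let $Z(s)$ be the union, over $j\in I$, of the vertical columns over the cubes of side $sh$ concentric with $\operatorname{supp}\psi_j$. Let $\chi_0$ be a cutoff equal to $0$ on $B_{1/2}$ and to $1$ outside $B_{3/4}$. Let $\chi_I(y)$ be a cutoff equal to $0$ on $Z(7/8)$ and to $1$ outside $Z(15/16)$, with the same profile in each column. Set
$$\chi=\chi_0\chi_I,\qquad\zeta=[z]_{2\eta}.$$
Integration by parts gives
$$\int_{\Omega_\xi}|\nabla(\chi\zeta)|^2=\int_{\Omega_\xi}\big(\chi^2|\nabla\zeta|^2-\zeta^2\chi\Delta\chi\big)+\int_{\Gamma_\xi}\zeta^2\chi\,\partial_\nu\chi\le\int_{\Omega_\xi}\chi^2|\nabla z|^2+C\frac{\eta^2}{h^2}.$$
On $\Gamma_\xi\setminus Z(7/8)$ we have $|\chi\zeta-g_\xi|\le|z-g_\xi|$. Indeed, $|g_\xi|\le2\eta$, and on this set $g_\xi=0$ wherever $\chi<1$. Since $w_\gamma$ is supported in $B_{1/2}$ and $\eta/h\lesssim\varepsilon$, we obtain
$$\int_{\Omega_\xi}|\nabla(\chi\zeta)|^2+\lambda\int_{\Gamma_\xi\setminus Z(7/8)}(\chi\zeta-g_\xi)^2\le J^{\xi,\gamma}(v)-\sum_{j\in I}(\lambda X_j+Y_j)+C\varepsilon^2. \tag{18}$$
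The left-hand side does not change when $\xi$ is replaced by $\xi'$, because the two domains differ only inside $Z(1/2)$.

Inequality (18) holds for any network. Apply it with $I=\emptyset$ and $\gamma=0$ to an almost minimizer of $J^{\xi,0}$ in $V_{n-k}$. The resulting function $v'=u_0+\lambda^{-1}+\chi_0\zeta$ lies in $V_n$ up to a negligible error. Since $\chi_0$ vanishes on the support of $w_\gamma$,
$$J^{\xi,\gamma}(v')=J^{\xi,0}(v')+\|\nabla w_\gamma\|_{L^2}^2\le\inf_{V_{n-k}}J^{\xi,0}+C\varepsilon^2 .$$
This proves (16).

#### 4.3.2 Reading the interior

We now recover most of $\gamma$ from values of $z$. Choose a power of two $L$ with $L^d\sim\mu^{1-q}\log^{C_2}N$, and put $T=m/L^d$. Then $T/M\sim\mu^q\log^{3-C_2}N$. For large $C_2$, (5) and the lower bound on $\mu$ give $T\ge1$ and $k=k(T)=o(\mu N)$.

Group the interior cubes into $T$ cubes of side $L/K$. Let $\bar c$ be the piecewise constant function that equals the mean of $z-w_\gamma$ on each of them. Its rounded values form a table with $T$ entries. By Poincaré's inequality, $\omega=K^{r+2}(z-w_\gamma-\bar c)$ satisfies
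$$K^d\int_{[0,c_d]^d}\omega^2\lesssim mL^2\,\delta_n^2/\varepsilon^2 .$$

Point values are not controlled by the $H^1$ norm, so we read $z$ on very small cubes. Let $\tau$ be a power of two comparable to a large negative power of $N$. Tile each plateau by cubes of side $4\tau$. By Markov's inequality, one relative position gives cubes $\square_i=x_i+\tau(-2,2)^d$, one in each plateau, such that
$$\sum_i\frac1{|\square_i|}\int_{\square_i}\omega^2\lesssim mL^2\,\frac{\delta_n^2}{\varepsilon^2},\qquad\sum_i\frac1{|\square_i|}\int_{\square_i}|\nabla\omega|^2\le N^{C}.$$
Here $C$ does not depend on $\tau$, since $\delta_n\lesssim1$. Let $\omega_i$ be the mean of $\omega$ on $\square_i$. By the second bound and Poincaré's inequality, the function
$$x\mapsto S\Big(K^{r+2}\big(z(x_i+\tau x)-\bar c(x_i)\big)\Big) \tag{19}$$
differs negligibly in $H^1((-2,2)^d)$ from the constant $\hat\gamma_i=S(\gamma_i+\omega_i)\in[0,1]$. Rounding $\bar c$ does not affect this statement. We have $\hat\gamma_i=\gamma_i$ unless $|\omega_i|>1/3$. By the first bound, the number $W$ of wrong values therefore satisfies
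$$W\lesssim mL^2\,\delta_n^2/\varepsilon^2. \tag{20}$$

#### 4.3.3 Completing the proof of Proposition 10

Write $i(j)$ for the position of $j$ in the block $I$. Our competitor for $J^{\xi',0}$ is
$$v'=u_0+\lambda^{-1}+\chi\zeta+\pi,\qquad\pi=\eta\sum_{j\in I}\hat\gamma_{i(j)}\psi_j(y).$$
The supports of $\chi\zeta$ and $\pi$ are disjoint. Hence $J^{\xi',0}(v')$ is the left-hand side of (18) plus
$$H=\int_{\Omega_{\xi'}}|\nabla\pi|^2+\lambda\int_{\Gamma_{\xi'}\cap Z(7/8)}(\pi-g_{\xi'})^2 .$$
We distinguish three cases.

- Let $\lambda\le C_1/\eta$. By (11), $H\lesssim\eta^2/h^2+\lambda\eta^2W/P\lesssim\varepsilon^2+\mu DW/m$.
- Let $\lambda>C_1/\eta$, so that $p=1$, and let $W\le T$. We correct the wrong values by a second table with $W$ nonzero entries. Then $H\lesssim\varepsilon^2$.
- Let $\lambda>C_1/\eta$ and $W>T$. We instead let $\pi$ be $(-u_0)_+$ times a cutoff equal to $1$ on $Z(1/2)$ and supported in $Z(9/16)$. In $\Omega_{\xi'}$, this function is supported on a set of volume $O(\mu\eta)$. It equals $b_{\xi'}$ on $\Gamma_{\xi'}\cap Z(7/8)$. Thus $H\lesssim\varepsilon^2+\mu\eta\le\varepsilon^2+\mu DW/T$.

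By (20), $J^{\xi',0}(v')$ is bounded by the right-hand side of (17). Here $\Lambda=L^2$ in the first case, and $\Lambda=L^{d+2}\lessapprox1$ in the other two.

It remains to realize $v'$ with only **one** copy of $v$. This is possible because $\chi\zeta$ and $\pi$ need $v$ at different inputs $x$. We feed the copy of $z$ with

- $x$, if $x\notin Z(3/4)$;
- $x_{i(j)}+\tau x$, if $x$ lies in the $j$-th column of $Z(5/8)$.

In the first region, we form $\chi\zeta$ from the output. In the second, we form (19) and multiply it by $\eta\psi_j$. In between, both $\chi$ and $\pi$ vanish, and the output is discarded. Appendix A shows that a circuit performs this switch exactly. The result is a circuit with memory $T$ and one copy of $v$ that differs negligibly from $v'$ in $H^1(\Omega_{\xi'})$. By Lemma 2 it lies in $V_{n+k}$, which proves (17). ∎

## 5 Penalization strength and error decay

For finite precision networks, the interior bounds match for every penalization strength.

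**Theorem 11 (Exact order of the interior error).** *Let $p=1$. Uniformly in $1\le\lambda\le N^Q$,*
$$\mathcal E_{\rm int}(N,\lambda)\approx\lambda^{-1}+N^{-\alpha}+\Big(\min\{\lambda,N^\beta\}\,N^{-2\beta-1}\Big)^{\frac\alpha{2\alpha+1}}.$$
*The smallest order is $N^{-\rho^*}$. It is attained at $\lambda=N^{\rho^*}$, where*
$$\rho^*=\min\Big\{\alpha,\ \frac{\alpha(2\beta+1)}{3\alpha+1}\Big\}.$$

*Proof.* The upper bound is Theorem 6, and Lemma 7 gives the first two terms of the lower bound.

For the third term, take the least dyadic $K$ for which $m=(c_dK)^d$ satisfies $\varepsilon^2\le c_0(m/P)D$. Then $m\sim(P/D)^{1/(2\alpha+1)}$, and the third term is $\approx m^{-\alpha}$. If $m>P$, it is dominated by the second term. If $m\le P$, then Proposition 10 applies, because $m\gtrsim P^{1/(2\alpha+1)}$. It gives $\mathcal E_{\rm int}\gtrapprox m^{-\alpha}$.

Finally, the first term decreases in $\lambda$ and the third does not. For $\lambda=N^\sigma$ with $\sigma\le\beta$, their decay exponents are $\sigma$ and $\alpha(2\beta+1-\sigma)/(2\alpha+1)$. Maximizing the minimum of these two and $\alpha$ gives $\rho^*$. ∎

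For the error on all of $\Omega$, we obtain the threshold in all three families.

**Theorem 12 (Sharp threshold).** *Let $p\in\{1,2,4\}$.*

1. *With $\rho=\min\{\alpha,2\beta/3\}$ and $\lambda=M^\rho$, we have $\|u_{n,\lambda}-u^*\|_{H^1(\Omega)}\lessapprox M^{-\rho}$ for every problem in $\mathcal P$ and every $n\ge N$.*
2. *If $2\beta<3\alpha$, there is $c'>0$ such that $\mathcal E(N,\lambda)\ge M^{-\alpha+c'}$ for all large $N$ and all $\lambda\in[1,\infty)$.*
3. *If $p\beta<4$, then $\mathcal E(N,\lambda)\gtrapprox M^{-3\beta/4}$ for all $\lambda\in[1,\infty)$.*

*In particular, $\inf_{\lambda\ge1}\mathcal E(N,\lambda)\approx M^{-\alpha}$ if and only if $2\beta\ge3\alpha$.*

*Proof.* Part 1 follows from Corollary 5, and part 3 is Proposition 9.

For part 2, note that $2\beta<3\alpha$ and $\kappa\ge r+2$ force $r\ge2$. Choose $0<c<1/(2p)$ with $(2\alpha+2)c<3\alpha-2\beta$. If $\lambda\le M^{\alpha-c}$, use Lemma 7. If $\lambda\ge C_1/\eta$, use Proposition 9 and $\beta/2<3\alpha/4$.

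In the remaining range, $D\gtrapprox M^{\alpha-c-2\beta}$. Choose $m$ with $\mu\sim M^{-c}$. Then $\varepsilon\approx M^{-\alpha(1-c)}$, and the choice of $c$ gives $\varepsilon^2=o(\mu D)$. Proposition 10 yields
$$\mathcal E\gtrapprox\varepsilon\mu^{1/d}\approx M^{-\alpha+cr/d}.$$
The last statement follows from parts 1 and 2 and Lemma 7. ∎

**Remark (An example).** Take $d=10$, $r=9$ and $\kappa=11$, with finite precision weights. The approximation rate is $1$, and [13] gives the rates below $0.525$. With the best penalty, the interior rate is exactly $31/36=0.861\ldots$, and the global rate lies between $22/27=0.814\ldots$ and $31/36$.

The loss arises because a single penalty must be large to remove the bias $\lambda^{-1}$. King's extrapolation [10] removes the bias while the penalty stays small, and it does not need a linear ansatz class.

**Theorem 13 (Extrapolation).** *Let $p\in\{1,2,4\}$ and $\lambda_0=M^{1/d}$. Let $c_1,\dots,c_{r+1}$ satisfy $\sum_jc_j=1$ and $\sum_jc_jj^{-i}=0$ for $1\le i\le r$. For every problem in $\mathcal P$ and every $n\ge N$,*
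$$\Big\|\sum_{j=1}^{r+1}c_j\,u_{n,j\lambda_0}-u^*\Big\|_{H^1(\Omega)}\lessapprox M^{-\alpha}.$$

*Proof.* Let $w_0=u^*$, and let $w_{i+1}$ be the $A$-harmonic function with boundary values $-\partial_Aw_i$. Elliptic regularity gives $\|w_i\|_{H^{r+2-i}}\lesssim1$ for $i\le r+1$. Put $U_\lambda=\sum_{i=0}^{r+1}\lambda^{-i}w_i$. Integration by parts gives
$$a_\lambda(U_\lambda,\phi)=\int_\Omega f\phi+\lambda^{-r-1}a(w_{r+1},\phi)\qquad\text{for all }\phi\in H^1(\Omega).$$
Hence the minimizer $u_\lambda$ of $E_\lambda$ over $H^1(\Omega)$ satisfies $\|u_\lambda-U_\lambda\|_{a_\lambda}\lesssim\lambda^{-r-1}$.

Let $\lambda=j\lambda_0$ and $K\sim m_0^{1/d}\approx\lambda$. By (4), $\|U_\lambda-\Pi_KU_\lambda\|_{H^l}\lessapprox K^{l-r-2}$ for $l=0,1$. The trace inequality then gives $\|U_\lambda-\Pi_KU_\lambda\|_{a_\lambda}\lessapprox M^{-\alpha}$. Since $2E_\lambda(v)-2E_\lambda(u_\lambda)=\|v-u_\lambda\|_{a_\lambda}^2$, Lemmas 2 and 3 imply $\|u_{n,\lambda}-U_\lambda\|_{H^1}\lessapprox M^{-\alpha}$.

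Finally, $\sum_jc_jU_{j\lambda_0}=u^*+O(\lambda_0^{-r-1})$ in $H^1(\Omega)$ by the choice of the $c_j$. ∎

**Remark (Limitations).** Below the threshold, we have not found the exact exponent of the global error. For $p=1$ it lies between $2\beta/3$ and $\rho^*$, and it is at most $3\beta/4$ if $\beta<4$. For real weights, the exact interior exponent also remains open.

The lower bounds concern the worst case over $\mathcal P$, with $\lambda$ held fixed while $n$ ranges over $[N,2N)$. They do not exclude exceptional sizes. They also use that the depth may grow, so they do not apply to networks of fixed depth or to architectures that reserve weights for the interior. We have not considered quadrature errors or the behaviour of training algorithms.

## Appendix A. Network constructions

**Proof of Lemma 1.** For $p=1$, the class $V_n$ has at most $n^{Cn}$ elements. A piecewise linear architecture with $w$ parameters and depth $l$ has pseudodimension $O(wl\log w)$ [3]. For $p=2$ there are at most $n^{Cn}$ architectures, each with $w,l\lesssim n$. For $p=4$ we have $w\lesssim n^3$ and $l\le n$.

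By Sauer's lemma, $V_{5N}$ produces at most $\exp(CM\log^2N)$ strings $(\mathbf 1[v(x_j)>t_j])_j$ in each case. By Hoeffding's inequality, a fixed string is within Hamming distance $P/4$ of $\xi$ with probability at most $e^{-P/8}$. A union bound finishes the proof. ∎

**Proof of Lemma 2.** Multiplication by a constant with $O(\log N)$ binary digits takes $O(\log N)$ doublings, halvings and additions. For $p=1$, a table is a sum of hat functions, one for each nonzero entry. It therefore has size $\lessapprox T$.

For real weights we use [12, Proposition 4.4], followed by rounding. It shows that any $w^2l^2$ bits are the values at $0,\dots,w^2l^2-1$ of a network of width $O(w\log 2w)$ and depth $O(l\log 2l)$. For $p=2$, take $w=1$, which gives size $\lessapprox\sqrt T$. For $p=1$ and $p=2$, the sizes of the components add up, and (5) follows.

For $p=4$, take $w\approx N$ such that the width is at most $N/2$. The depth of a table is then $\lessapprox1+\sqrt T/N$. Run the components one after another, and carry the intermediate values in $\lessapprox1$ additional channels. This gives (5). The last statement follows by taking $n=\lceil N/2\rceil$. ∎

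**Proof of Lemma 3.** *Products.* Let $g_l$ be the $l$-fold composition of the tent map. The function $s_i(t)=t-\sum_{l\le i}4^{-l}g_l(t)$ approximates $t^2$ in $W^{1,\infty}(0,1)$ with error $O(2^{-i})$ [8, 20]. For a power of two $c$, the network
$$2c^2\Big(s_i\big(\tfrac{|t+t'|}{2c}\big)-s_i\big(\tfrac{|t|}{2c}\big)-s_i\big(\tfrac{|t'|}{2c}\big)\Big)$$
approximates $tt'$ on $[-c,c]^2$, and it vanishes exactly if $tt'=0$. For $c=N^{O(1)}$, a choice $i\sim\log N$ makes the error negligible. The chain rule gives the assertion about products in $H^1$.

A univariate $C^2$ spline is a combination of monomials and truncated powers, so it is emulated as well. Real coefficients are rounded. In a composition, we write
$$\tilde F\circ\tilde g-F\circ g=(\tilde F-F)\circ\tilde g+(F\circ\tilde g-F\circ g).$$
Both terms are negligible, since the first and second derivatives of all exact functions are at most $N^{O(1)}$. This gives part 3 once parts 1 and 2 are known.

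*Gates.* Suppose that a circuit approximates $g$ on a set $U$ and is bounded there by $c=N^{O(1)}$. Let $G$ be a circuit with values in $[0,1]$ and Lipschitz constant $N^{O(1)}$, equal to $1$ on $\operatorname{supp}g$ and to $0$ outside $U$. Truncate the first circuit at level $c$ and form its emulated product with $G$. The result vanishes identically outside $U$, so it approximates $g$ everywhere. Applying $S$ to an emulated cutoff produces such a gate $G$.

*Indices.* If $\operatorname{dist}(t/h,\mathbb Z)\ge1/128$, then $O(\log N)$ steep ramps extract the binary digits of $\lfloor t/h\rfloor$ exactly. On a bounded interval, $\operatorname{dist}(t/h,\mathbb Z)$ is a composition of tent maps. For part 1, we compute the index $j$ of the cube containing $x$, then $c_j$, and then $c_j\theta(x/h-j)$. We apply the gate $S(32\min_l\operatorname{dist}(x_l/h,\mathbb Z))$ to the result.

For part 2, split the B-splines into residue classes modulo a large fixed power of two. Each class is a translate of a sum as in part 1, with its coefficients stored in a table. ∎

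**The switch in Section 4.3.3.** Membership in $I$ is a comparison of integers. Hence $\chi$ and the gates between the sets $Z(s)$ need no table. The dyadic point $x_{i(j)}$ and the address of $\bar c(x_{i(j)})$ are obtained exactly from the digits of $j$, because all $\square_i$ have the same relative position. So there is a circuit $\hat x$ that equals $x_{i(j)}+\tau x$ on the $j$-th column of $Z(3/4)$.

Let $G$ be a gate equal to $1$ on $Z(5/8)$ and to $0$ outside $Z(3/4)$. The input to the copy of $z$ is, coordinate by coordinate,
$$x+\max\{-4G,\ \min\{4G,\ \hat x-x\}\}.$$
For $x\in(-2,2)^d$, this equals $\hat x$ on $Z(5/8)$ and $x$ outside $Z(3/4)$, with no error.

We multiply the branch computing $\chi\zeta$ by a gate equal to $0$ on $Z(3/4)$ and to $1$ outside $Z(7/8)$. We multiply the branch computing $\pi$ by a gate equal to $1$ on $Z(9/16)$ and to $0$ outside $Z(5/8)$. The output then depends only on values of $v$ in $\Omega_\xi$, and its error in $H^1(\Omega_{\xi'})$ is negligible.

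In the third case of Section 4.3.3, we use $(-\tilde u_0)_+$ in place of $(-u_0)_+$. This error is negligible too, because $\tilde u_0$ and $u_0$ differ in sign only on a set of negligible measure.
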